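# A short proof of error control and power consistency for multiple testing of local maxima in 1D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwartzman, Gavrilov and Adler (2011) showed that testing the local maxima of a smoothed signal in stationary ergodic Gaussian noise controls the family-wise error rate under the Bonferroni correction, controls the false discovery rate under the Benjamini–Hochberg correction, and has power tending to one under both. A short proof of all three results is given, in the same asymptotic regime and for the same class of noise processes. Two lemmas produce one event of probability tending to one, on which each result takes a few lines. No limiting threshold is computed. A condition on the peak shapes that the original proof uses is made explicit, and examples show that it cannot simply be omitted.

## 1. Introduction

A basic difficulty in testing for peaks at the local maxima of a noisy curve is that the data decide how many tests there are. The Bonferroni threshold is then random, and the threshold of the Benjamini–Hochberg (BH) procedure [Benjamini and Hochberg (1995)] depends on both the number and the heights of the maxima. Schwartzman, Gavrilov and Adler (2011), hereafter SGA, proved that these procedures nevertheless control the family-wise error rate (FWER) and the false discovery rate (FDR), respectively, and are consistent, as the domain and the signal grow.

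The proof of SGA goes through deterministic height thresholds. It bounds level crossings of the noise derivatives peak by peak, compares random and deterministic Bonferroni thresholds through a quantile function, solves the limiting BH equation, and bounds the FDR at the solution by Jensen's inequality. It then estimates the growth of the thresholds and transfers each conclusion back to the random ones. Cheng and Schwartzman (2017) follow the same plan for BH in higher dimensions and obtain rates under integrability conditions on the covariance. Their argument is reused for change points [Cheng and Schwartzman (2015)].

This paper works with $p$-values throughout and never locates a threshold. The proof has three steps:

1. *Signal.* The noise and its first two derivatives are uniformly small compared with the signal. Hence each of the $J$ peaks yields exactly one local maximum, with a negligible $p$-value.
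2. *Noise.* The number of other local maxima with $p$-value below $s$ is uniformly close to its mean $ns$.
3. *Counting.* The number $\tilde m$ of tests therefore exceeds $n$, which gives FWER control by Markov's inequality. If BH makes $R\ge J$ discoveries, its cutoff is $\alpha R/\tilde m$, so about $\alpha Rn/\tilde m\le\alpha R$ of them are false.

The ingredients have precedents. That each peak yields one maximum is an idea of SGA, proved here differently. Uniform convergence of null $p$-values is a standard route to asymptotic FDR control for a nonrandom number of tests [Storey, Taylor and Siegmund (2004)]. The relation between the BH cutoff and the number of discoveries is the self-consistency of Blanchard and Roquain (2008). Closest in spirit is Mor Waknin and Shkolnisky (2026), who use that relation and a global bound on the noise for template detection. Their procedure replaces $\tilde m$ by a deterministic number of grid cells and uses different $p$-values, so their results do not cover the algorithm of SGA. The contribution here is to treat that algorithm itself, with its random number of tests, by such a direct argument.

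Section 2 states the results. Sections 4.1–4.4 contain the whole proof of the three theorems. Sections 2.8 and 4.5 examine the condition on the peak shapes and are not needed for that proof.

## 2. Theory

### 2.1. The model

The observed process is
$$y(t)=\sum_j a_jh_j(t)+z(t),\qquad a_j>0,$$
where each $h_j$ is a unimodal probability density supported on a compact interval $S_j$. The kernel $w_\gamma$ is a unimodal probability density supported on a compact interval of length $\ell$. Smoothing gives
$$y_\gamma=w_\gamma*y=\mu_\gamma+z_\gamma,\qquad \mu_\gamma=\sum_ja_jg_j,\qquad g_j=w_\gamma*h_j.$$

The support of $g_j$ is an interval $S_{j,\gamma}\supset S_j$ of length $|S_j|+\ell$, and these intervals do not overlap. Each $g_j$ is unimodal. In the interior of $S_{j,\gamma}$ it is twice differentiable, and its mode $\tau_j$ is its only critical point there. Slightly more generally than in SGA, differentiability may fail at finitely many points.

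The smoothed noise $z_\gamma$ is a nonzero, centered, stationary, ergodic Gaussian process with three derivatives. The kernel and the law of the noise are fixed, while the signal may vary with the length $L$ of the window $[-L/2,L/2]$. As in SGA, boundary effects are ignored: the window contains $S_{1,\gamma},\dots,S_{J,\gamma}$ and meets no other peak.

### 2.2. The STEM algorithm

Fix a level $\alpha\in(0,1)$. The procedure of SGA is the following.

**Algorithm 1** (Smoothing and testing of maxima).

1. Compute $y_\gamma$.
2. Find the set of *candidates* $\tilde T=\{t\in[-L/2,L/2]:\dot y_\gamma(t)=0,\ \ddot y_\gamma(t)<0\}$, and let $\tilde m=\#\tilde T$.
3. Give each candidate the $p$-value $p(t)=F(y_\gamma(t))$, with $F$ as in Section 2.3.
4. Report the candidates with $p(t)<s$. The Bonferroni cutoff is $s_{\rm Bon}=\alpha/\tilde m$. The BH cutoff is $s_{\rm BH}=k\alpha/\tilde m$, where $k$ is the largest index whose ordered $p$-value satisfies $p_{(k)}<k\alpha/\tilde m$, and $k=0$ if there is none.

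Nothing is reported if $\tilde m=0$. By the maximality of $k$, BH reports exactly $k$ candidates.

### 2.3. $p$-values

Let $\sigma^2,\lambda_2,\lambda_4$ be the variances of $z_\gamma(t),\dot z_\gamma(t),\ddot z_\gamma(t)$, and put
$$\rho=\frac1{2\pi}\sqrt{\frac{\lambda_4}{\lambda_2}},\qquad \kappa=\frac{\lambda_2}{\sigma\sqrt{\lambda_4}}.$$
Ergodicity excludes random constants and pure sinusoids, so $0<\kappa<1$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The $p$-values come from a classical formula [Cramér and Leadbetter (1967), Chapter 11].

**Proposition 2.** *The expected number of points $t$ in a Borel set $B$ with $\dot z_\gamma(t)=0$, $\ddot z_\gamma(t)<0$ and $z_\gamma(t)>u$ is $\rho|B|F(u)$, where*
$$F(\sigma x)=1-\Phi\Big(\frac{x}{\sqrt{1-\kappa^2}}\Big)+\kappa e^{-x^2/2}\,\Phi\Big(\frac{\kappa x}{\sqrt{1-\kappa^2}}\Big).$$

Only two consequences are needed. First, $F$ decreases continuously from 1 to 0, so the local maxima of $z_\gamma$ with $F(z_\gamma(t))<s$ have intensity $\rho s$ for $0\le s\le1$. Second,
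$$F(u)\le 2e^{-u^2/(2\sigma^2)},\qquad u\ge0.\tag{1}$$

### 2.4. Error definitions

Let $R(s)$ be the number of candidates with $p(t)<s$, and let $V(s)$ be the number of these outside $\bigcup_jS_j$. For a possibly random cutoff $s$,
$$\operatorname{FWER}(s)=\mathrm P\{V(s)\ge1\},\qquad \operatorname{FDR}(s)=\mathrm E\,\frac{V(s)}{R(s)\vee1}.$$
Peak $j$ is *detected* if $S_j$ contains a reported candidate, and $\operatorname{Power}(s)$ is the expected fraction of the $J$ peaks that are detected.

These definitions use the supports before smoothing. The signal and null regions after smoothing are
$$\mathbb S_{1,\gamma}=\bigcup_{j=1}^JS_{j,\gamma},\qquad \mathbb S_{0,\gamma}=[-L/2,L/2]\setminus\mathbb S_{1,\gamma}.$$
Because $\dot z_\gamma(t)$ has a density, a fixed point is almost surely not a candidate. The endpoints of these regions may therefore be disregarded.

### 2.5. Strong control of FWER

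The conditions are:

- **(C1)** The model is that of Section 2.1.
- **(C2)** $L\to\infty$ and $a=\inf_ja_j\to\infty$, with $(\log L)/a^2\to0$ and $J/L\to A_1\in(0,1)$.
- **(C3)** There are a constant $c>0$, independent of $j$ and $L$, and closed intervals $I_j\subset S_j$ with $\tau_j\in\operatorname{int}I_j$, such that $\ddot g_j\le-c$ on $I_j$, and $|\dot g_j|\ge c$ wherever $\dot g_j$ exists in $\operatorname{int}S_{j,\gamma}\setminus\operatorname{int}I_j$.

SGA display only (C1) and (C2), and treat (C3) as part of the model. The intervals $I_j$ are introduced in their Lemma 9, and the proof of their Lemma 10 takes the infima $C$ and $D$ of these slopes and curvatures to be positive. Cheng and Schwartzman (2017, Section 2.1) list these bounds among their assumptions. Thus (C3) asks for nothing beyond what the original proof uses.

**Example 3.** Let $w_\gamma$ be uniform on $[-\gamma,\gamma]$. Let the peaks be translates of a centered Gaussian density $h$ truncated to $[-d,d]$, with $d>\gamma$. The smoothed shape has derivative $[h(t+\gamma)-h(t-\gamma)]/(2\gamma)$, which inside the support is bounded away from zero off any neighborhood of $0$. Its second derivative at $0$ is $\dot h(\gamma)/\gamma<0$. Hence (C3) holds.

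The next three theorems carry the same numbers as in SGA.

**Theorem 4.** *Under* (C1)–(C3),
$$\limsup\operatorname{FWER}(s_{\rm Bon})\le\frac{\alpha\rho}{\rho+A_1}<\alpha.$$

The proof is in Section 4.2. The true peaks add $J$ tests, which outweighs the fluctuation in the number of noise maxima. The random cutoff is therefore bounded by a deterministic one with high probability.

### 2.6. Control of FDR

**Theorem 5.** *Under* (C1)–(C3),
$$\limsup\operatorname{FDR}(s_{\rm BH})\le\frac{\alpha\rho}{\rho+A_1}<\alpha.$$

The proof, in Section 4.3, does not require $s_{\rm BH}$ to converge.

### 2.7. Power

**Theorem 6.** *Under* (C1)–(C3), *both procedures detect all $J$ peaks with probability tending to one. In particular,*
$$\operatorname{Power}(s_{\rm Bon})\to1,\qquad\operatorname{Power}(s_{\rm BH})\to1.$$

The proof is in Section 4.4.

### 2.8. The condition on the peak shapes

The slope bound in (C3) excludes smoothed peaks that flatten out at the ends of their supports. For FDR and power, such peaks can be handled under the following alternative.

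- **(C3′)** There are $c$ and $I_j$ as in (C3), with $\ddot g_j\le-c$ on $I_j$. Each $g_j$ is convex and $C^2$ on the two open end intervals of $S_{j,\gamma}$ of length $c$. For each $\delta\in(0,c)$, the slope bound of (C3) holds with a constant $C(\delta)>0$ at the points farther than $\delta$ from the ends.

**Proposition 7.** *Theorems 5 and 6 remain true with* (C3′) *in place of* (C3).

The next example shows that this does not extend to Theorem 4, and that none of the three theorems follows from (C1) and (C2) alone.

**Example 8.** Let $w_\gamma(t)$ be proportional to $\exp\{-1/(1-t^2)\}$ on $(-1,1)$, and let $z$ be white noise scaled so that $\sigma=1$. For $j\in\mathbb Z$, let $h_j$ be uniform on the interval of length $d_j\le1$ centered at $10j$. Take $L=10J$ with $J$ odd. Conditions (C1) and (C2) hold in both of the following cases.

(a) If $d_j=1$ and $a_j=K_L\sqrt{2\log L}$, where $K_L\to\infty$ slowly enough, then (C3′) holds but $\operatorname{FWER}(s_{\rm Bon})\to1$.

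(b) If $d_j=2^{-|j|}$ and $a_j=\log L$, then $\operatorname{FDR}(s_{\rm BH})\to1$ and the power of both procedures tends to $0$.

Proposition 7 and Example 8 are proved in Section 4.5.

## 3. Discussion

The proof below has two lemmas where that of SGA has six. One bound on a supremum replaces the crossing estimates of their Lemmas 9 and 10. Their Lemmas 11–13, on quantiles, the Jensen bound and the growth of thresholds, have no counterpart. Neither do the limiting BH equation and the passages between deterministic and random thresholds.

One step is given in more detail than in SGA, who obtain the law of large numbers on $\mathbb S_{0,\gamma}$ directly from ergodicity. That set is a union of a growing number of intervals, so the ergodic theorem does not apply to it as it stands. Lemma 10 supplies the argument, with no further assumption on the noise.

The method also describes the false discovery proportion itself. Under (C3), $V(s)=N(s)$ on the event of Lemma 9, in the notation of Section 4.1. The calculation in Section 4.3 is then two-sided, and shows that this proportion equals $\alpha n/(n+J)+o_{\mathrm P}(1)$. No rates of convergence are claimed, since only ergodicity is assumed.

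## 4. Technical details

### 4.1. Supporting results

Besides Proposition 2, two classical facts are used.

*Gaussian tails* [Fernique (1970)]. If $X$ is a centered Gaussian element of a separable Banach space, there are $K,q>0$ such that $\mathrm P(\|X\|\ge x)\le Ke^{-qx^2}$ for all $x\ge0$.

*Weak mixing* [Maruyama (1949); Cornfeld, Fomin and Sinai (1982), Chapter 14]. Let $f_0$ be a square integrable functional of a continuous stationary ergodic Gaussian process, and let $f_t$ be its shift by $t$. Then
$$\frac1L\int_0^L|\operatorname{cov}(f_0,f_t)|\,dt\to0.\tag{2}$$
(To recall why, let $r$ be the covariance function of the centered process. Its square has covariance $2r^2$, so the ergodic theorem gives $L^{-1}\int_0^Lr^2\to0$. If $X,Y$ are finite linear combinations of values of the process, then $|\operatorname{cov}(e^{iX},e^{iY})|\le|\operatorname{cov}(X,Y)|$. Hence (2) holds on the span of these exponentials, which is dense in $L^2$.)

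**Lemma 9.** *Under* (C1)–(C3), *with probability tending to one, $\mathbb S_{1,\gamma}$ contains exactly $J$ candidates, one in each $I_j$, and their $p$-values are at most $L^{-2}$.*

*Proof.* One of the two components of $S_{j,\gamma}\setminus I_j$ has length at least $\ell/2$. On it $g_j$ is monotone with $|\dot g_j|\ge c$, so $g_j(\tau_j)\ge c\ell/2$. Put $b=\min(c,c\ell/4)$.

Apply Fernique's bound to $z_\gamma$ in $C^2[0,1]$, and cover the window by $\lceil L\rceil$ unit intervals. Outside an event of probability at most $\lceil L\rceil Ke^{-qb^2a^2}$, which tends to $0$ by (C2),
$$|z_\gamma|,\ |\dot z_\gamma|,\ |\ddot z_\gamma|<ba\quad\text{throughout the window.}$$

By (C3), $\dot y_\gamma$ then has the sign of $\dot g_j$ on $S_{j,\gamma}\setminus\operatorname{int}I_j$, and $\ddot y_\gamma<0$ on $I_j$. So $\dot y_\gamma$ decreases strictly from a positive to a negative value across $I_j$, and $S_{j,\gamma}$ contains exactly one candidate, the maximizer of $y_\gamma$ on $I_j$. Its height is at least
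$$y_\gamma(\tau_j)\ge ac\ell/2-ba\ge ba.$$
By (1) and (C2), $F(ba)\le L^{-2}$ for large $L$. ∎

Let $N(s)$ be the number of candidates in $\mathbb S_{0,\gamma}$ with $p(t)<s$, and put
$$n=\rho\,|\mathbb S_{0,\gamma}|\le\rho L,\qquad \Delta=\sup_{0\le s\le1}|N(s)-ns|.$$
Since $y_\gamma=z_\gamma$ on $\mathbb S_{0,\gamma}$, Proposition 2 gives $\mathrm EN(s)=ns$.

**Lemma 10.** *Under* (C1) *and* (C2), *$\Delta/L\to0$ in probability.*

*Proof.* Since $N$ is nondecreasing, for every positive integer $k$,
$$\Delta\le\max_{0\le i\le k}|N(i/k)-ni/k|+\rho L/k.$$
It therefore suffices to show that $\mathrm E|N(s)-ns|=o(L)$ for fixed $s$.

Let $\mathcal X$ be the set of local maxima $x$ of $z_\gamma$ with $F(z_\gamma(x))<s$, and write $B=\mathbb S_{0,\gamma}$. For $\delta>0$, the process $f_t=\#(\mathcal X\cap[t,t+\delta])/\delta$ is stationary with mean $\rho s$. The integral $\int_Bf_t\,dt$ counts each $x\in\mathcal X$ with weight $|B\cap[x-\delta,x]|/\delta\in[0,1]$. This weight equals $\mathbf 1_B(x)$ unless $[x-\delta,x]$ contains one of the at most $2J+2$ endpoints of $B$. Hence
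$$\mathrm E\Big|N(s)-\int_Bf_t\,dt\Big|\le(2J+2)\rho\delta.$$
Truncating $f_t$ at a level $M$ and bounding the variance of the truncated integral gives
$$\mathrm E\Big|\int_Bf_t\,dt-ns\Big|\le2L\,\mathrm E(f_0-M)^++\Big(2L\int_0^L|\operatorname{cov}(f_0\wedge M,f_t\wedge M)|\,dt\Big)^{1/2}.$$
The last term is $o(L)$ by (2). Add the two bounds, divide by $L$, and let $L\to\infty$, $M\to\infty$ and $\delta\to0$, in that order. ∎

The two lemmas are used through a single event. Fix $\varepsilon\in(0,1)$ and put $m_*=n+(1-\varepsilon)J$. Let $\Omega$ be the event that the conclusion of Lemma 9 holds and $\Delta\le\varepsilon J$. Since $J/L\to A_1>0$, we have $\mathrm P(\Omega)\to1$.

On $\Omega$, the number of tests $\tilde m=N(1)+J$ lies between $m_*$ and $\rho L+2J=O(L)$. For large $L$, the following therefore hold on $\Omega$:

- (i) $\tilde m\ge m_*$;
- (ii) $V(s)\le N(s)$ for all $s$;
- (iii) every $S_j$ contains a candidate with $p(t)<\alpha/\tilde m$.

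Also, because $n\le\rho L$,
$$\limsup\frac n{m_*}\le\frac{\rho}{\rho+(1-\varepsilon)A_1}.\tag{3}$$

### 4.2. Strong control of FWER

*Proof of Theorem 4.* By (i) and (ii), $V(s_{\rm Bon})\le N(\alpha/m_*)$ on $\Omega$. Thus
$$\operatorname{FWER}(s_{\rm Bon})\le\mathrm P(\Omega^c)+\mathrm EN(\alpha/m_*)=\mathrm P(\Omega^c)+\frac{\alpha n}{m_*}.$$
Apply (3) and let $\varepsilon\to0$. ∎

### 4.3. Control of FDR

*Proof of Theorem 5.* Write $R=R(s_{\rm BH})$, so that $s_{\rm BH}=\alpha R/\tilde m$. On $\Omega$, (iii) gives $p_{(J)}<J\alpha/\tilde m$, and hence $R\ge J$. By (i) and (ii),
$$\frac{V(s_{\rm BH})}{R}\le\frac{ns_{\rm BH}+\Delta}{R}=\frac{\alpha n}{\tilde m}+\frac\Delta R\le\frac{\alpha n}{m_*}+\varepsilon.$$
Thus $\operatorname{FDR}(s_{\rm BH})\le\mathrm P(\Omega^c)+\alpha n/m_*+\varepsilon$. Apply (3) and let $\varepsilon\to0$. ∎

### 4.4. Power

*Proof of Theorem 6.* On $\Omega$, Bonferroni detects every peak by (iii). So does BH, because $R\ge J\ge1$ gives $s_{\rm BH}\ge s_{\rm Bon}$. ∎

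### 4.5. The condition on the peak shapes

This subsection uses the Kac–Rice formula with a nonzero mean [Cramér and Leadbetter (1967), Chapter 13]. On an interval where $\mu_\gamma$ is $C^2$, the intensity of candidates is
$$\frac1{\sqrt{\lambda_2}}\,\phi\Big(\frac{\dot\mu_\gamma(t)}{\sqrt{\lambda_2}}\Big)\,\mathrm E\big[\ddot z_\gamma(t)+\ddot\mu_\gamma(t)\big]^-\le\rho+\frac{[\ddot\mu_\gamma(t)]^-}{\sqrt{2\pi\lambda_2}},\tag{4}$$
where $x^-=\max(-x,0)$.

*Proof of Proposition 7.* The convex end intervals are disjoint from $I_j$, so $g_j(\tau_j)\ge C(c/2)\,c/2$. Fix $\delta\in(0,c)$. With a smaller $b$, the proof of Lemma 9 applies to the supports with their end intervals of length $\delta$ removed. By (4) and convexity, the removed intervals contain at most $2J\rho\delta$ candidates in expectation. As $\delta$ is arbitrary, the number of candidates in $\mathbb S_{1,\gamma}\setminus\bigcup_jI_j$ is $o_{\mathrm P}(L)$.

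Now let $N(s)$ count all candidates outside $\bigcup_jI_j$ with $p(t)<s$. This changes $\Delta$ by $o_{\mathrm P}(L)$. So, with probability tending to one, $\tilde m=N(1)+J$, $\Delta\le\varepsilon J$, and (i)–(iii) hold. Sections 4.3 and 4.4 then apply unchanged. ∎

*Proof for Example 8.* The smoothed shape centered at $0$ is $C^\infty$ on $\mathbb R$, with derivative
$$[w_\gamma(t+d_j/2)-w_\gamma(t-d_j/2)]/d_j.$$
This is nonzero for $0<|t|<1+d_j/2$, and the second derivative at $0$ is negative. The same holds for the limiting shape $w_\gamma$, which corresponds to $d_j=0$. Moreover, $w_\gamma$ is convex near $\pm1$. By compactness of the range $0\le d_j\le1$, all of (C3′) holds except possibly the inclusion $I_j\subset S_j$, and in case (a) this holds too.

(a) First take $a_j=Ku$ with $K$ fixed and $u=\sqrt{2\log L}$, and put $G=Kg_0$. As $t\downarrow-3/2$, both $G$ and $\ddot G$ tend to $0$, and so does $\dot G^2/G$ by l'Hôpital's rule. We can therefore choose $t_0\in(-3/2,-1/2)$, and then $\eta>0$, so that $\beta=1+2\eta-G(t_0)$ satisfies
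$$\theta:=\beta^2+\dot G(t_0)^2/\lambda_2<1,\qquad\ddot G(t_0)<\lambda_2\beta.$$
Define
$$X=\beta z_\gamma(t_0)-\dot G(t_0)\dot z_\gamma(t_0)/\lambda_2,\qquad f(t)=\operatorname{cov}(z_\gamma(t),X).$$
Then $\operatorname{var}X=\theta$. At $t_0$, the function $G+f$ has value $1+2\eta$, derivative $0$, and second derivative $\ddot G(t_0)-\lambda_2\beta<0$. Hence there are a closed interval $U\subset(-3/2,-1/2)$ around $t_0$ and a centered ball $\mathcal B$ in $C^2(U)$ such that every function in $G+f+\mathcal B$ has a nondegenerate local maximum in $U$ higher than $1+\eta$.

On the event $\{z_\gamma-uf\in u\mathcal B\}$ there is thus a candidate outside $\bigcup_jS_j$ with height above $(1+\eta)u$. The Cameron–Martin formula and the symmetry of $\mathcal B$ give, as in Borell (1977),
$$\mathrm P(z_\gamma-uf\in u\mathcal B)=e^{-u^2\theta/2}\,\mathrm E[\cosh(uX);\,z_\gamma\in u\mathcal B]\ge\tfrac12L^{-\theta}$$
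for large $L$. The translates of this event to the $J=L/10$ peaks are independent. Since $\theta<1$, at least one of them occurs with probability tending to one.

By (1), the resulting $p$-value is at most $2L^{-(1+\eta)^2}$. By (4), $\tilde m=O_{\mathrm P}(L\sqrt{\log L})$. Thus $\operatorname{FWER}(s_{\rm Bon})\to1$ for every fixed $K$, and a diagonal argument gives the claim for a slowly growing sequence $K_L$.

(b) We have $|\ddot\mu_\gamma|\le\|\ddot w_\gamma\|_\infty\log L$ and $\sum_j|S_j|\le3$. By (4), the expected number of candidates in $\bigcup_jS_j$ is $O(\log L)=o(J)$, so both powers tend to $0$. On the other hand, the proof of Proposition 7 shows, without using $I_j\subset S_j$, that BH reports at least $J$ candidates with probability tending to one. Hence $\operatorname{FDR}(s_{\rm BH})\to1$. ∎
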